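# With Partition Size at Least 16 and Threshold $\ln^6 N$, Marginal Maximum Entropy Density Estimates Are Universally Pointwise Consistent in Every Dimension but Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Marginal maximum entropy partitioning cuts each axis of an event into $Q$ equally populated intervals and recurses until fewer than $\xi_N$ of the $N$ observations remain. This paper asks whether the resulting estimate converges almost surely, at almost every point of positive density, for every density. For fixed $Q\ge16$ and $\xi_N=\ln^6N$, the answer is yes if and only if the dimension is not two. In the plane, for every $Q\ge2$ and thresholds up to a small power of $N$ (subject to mild growth conditions), a typical integrable density is overestimated infinitely often at almost every point where it is positive. In all dimensions and for all $Q$, an explicit threshold that guarantees convergence is given.

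**Index Terms**—Marginal maximum entropy, recursive partitioning, pointwise consistency, differentiation of integrals.

## 1 INTRODUCTION

Recursive partitioning with the marginal maximum entropy (MME) criterion is a tool of pattern discovery [2], [3]. Chau [1] argued that it gives pointwise consistent estimates of a probability density function (pdf). His argument treats the children of an event as having equal frequencies, equal volumes, and binomial counts. None of this holds in general. The threshold must also grow with $N$. If it is fixed, the estimate of a uniform pdf on the line is a bounded count divided by a few spacings, and does not concentrate.

For growing thresholds, there is a general theory of the integrated error of data-driven partitions [4], [5]. Convergence at individual points is harder. Averages over shrinking rectangles recover every function that is locally in $L(\log^+L)^{d-1}$ [7], but they can diverge everywhere for an integrable function [6]. Gordon and Olshen [8] raised questions about the almost sure behavior of recursive partitions. Olshen [9] showed, with specially constructed partitions, that small and well-populated rectangles are not enough. Recent pointwise results for trees impose regularity on the cells or on the distribution [10], [11], or concern splits driven by responses [12]. These works do not decide what a given quantile rule does on an arbitrary pdf.

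This paper decides the question for a fixed partition size $Q\ge16$ and small thresholds such as $\ln^6N$. The estimate is consistent for every pdf when $d=1$ or $d\ge3$, and it is not when $d=2$.

The reason is a competition between two rates. Errors inherited from earlier cuts grow by a factor of order $Q$ per level, while fresh sampling error grows by $Q^{d/2}$. For $d\ge3$ and large $Q$, inherited errors are harmless. In the plane, the rates are equal, as they are in the matching problem of Ajtai, Komlós, and Tusnády [13], and a slight perturbation of the pdf tips the balance. On the line, inherited errors are large, but an interval has no shape to distort.

Section 2 defines the estimate and states the results. Section 3 proves consistency, and Section 4 proves inconsistency in the plane. Section 5 gives implications and lists what remains open.

## 2 THE MME CRITERION AND RECURSIVE PARTITIONING

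Let $X_1,X_2,\ldots$ be independent with pdf $f$ on $\mathbb R^d$. Write $\mu$ for their distribution and $\mu_N$ for the empirical distribution of the first $N$.

**Definition 1 (Event).** *An event is a product of $d$ intervals $(\alpha,\beta]$, possibly unbounded. The shape of a bounded planar event is $\ln(\text{width}/\text{height})$.*

**Definition 2 (MME Split).** *Fix $Q\ge2$. An event with $n$ observations is cut, in each coordinate, at the order statistics of ranks $\lceil jn/Q\rceil$, $j=1,\ldots,Q-1$. The $Q^d$ pieces are its children.*

### Recursive Partitioning with Fixed Partition Size

    Call Partition(R^d)
    Procedure Partition(B)
        If B holds n < ξ_N observations
            Set the estimate on B to n / (N vol B)
        Else
            Call Partition on each child of B
    End Partition

The estimate is denoted $\hat f_N$, and it is zero on unbounded events. Repeated splitting without a stopping rule gives the *sample tree*. Cutting at the exact conditional $j/Q$-quantiles of a density gives its *population tree*. Events in different trees correspond if they have the same *address*, that is, the same sequence of child indices.

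**Definition 3 (Universal Pointwise Consistency).** *The estimate is universally pointwise consistent if, for every pdf $f$, with probability one, $\hat f_N(x)\to f(x)$ for $\mu$-almost every $x$.*

Put $\gamma(1,Q)=0$ and, for $d\ge2$,

$$\gamma(d,Q)=\max\Big\{0,\ 1-\frac{d\ln Q}{2\ln(2^{d-1}Q)}\Big\}.$$

This exponent is zero when $d\ge3$ and $Q\ge4^{(d-1)/(d-2)}$, and hence whenever $d\ge3$ and $Q\ge16$.

**Theorem 1 (Consistency).** *Suppose that $\xi_N/N\to0$ and that $\xi_N\ge N^{\gamma(d,Q)}\ln^6N$ for large $N$. Then the estimate is universally pointwise consistent. Moreover, almost surely, for $\mu$-almost every $x$ and all large $N$, every side of the leaf containing $x$ is within a factor $C(x)$ of $(\xi_N/N)^{1/d}$.*

**Theorem 2 (Inconsistency in the Plane).** *Let $d=2$ and $Q\ge2$. Suppose that $\xi_N$ is eventually nondecreasing, $\xi_N/N$ is eventually nonincreasing, $\xi_N/\ln N\to\infty$, and $\xi_N=O(N^\gamma)$ for some $\gamma<1/(Q^2+1)$. There is $\theta=\theta(Q)>0$ such that every pdf on the unit square, outside a set of first category in $L^1$, satisfies almost surely*

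$$\limsup_{N\to\infty}\hat f_N(x)\ge(1+\theta)f(x)\quad\text{for $\mu$-almost every }x.$$

**Corollary.** *Let $Q\ge16$. Let $\xi_N=\ln^pN$ with $p\ge6$, or $\xi_N=N^\gamma$ with $0<\gamma<1/(Q^2+1)$. The estimate is universally pointwise consistent if and only if $d\ne2$.*

We use the Vapnik–Chervonenkis relative deviation inequality [14, Section 5.1]. For every $\mu$ and $N\ge2$, with probability at least $1-N^{-2}$, all events $B$ satisfy

$$|\mu_N(B)-\mu(B)|\le C_d\Big(\sqrt{\frac{\mu(B)\ln N}{N}}+\frac{\ln N}{N}\Big).\tag{1}$$

## 3 ASYMPTOTIC CONSISTENCY

The proof has three stages. Population events are shown to have bounded eccentricity (Proposition 1). The disagreement among several trees is then bounded level by level (Proposition 2). Finally, that bound is applied to all sample sizes in a dyadic block at once.

**Proposition 1 (Population Events).** *Let $A_r(x)$ be the population event of depth $r$ containing $x$. For $\mu$-almost every $x$ and large $r$, its sides are of order $Q^{-r}$ and its mass is of order $Q^{-dr}$, with constants depending on $x$.*

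**Proof.** Measure lengths after applying $\arctan$ to each coordinate. Each of the $Q$ slabs in a given direction has conditional probability $1/Q$. Hence, $Q^r$ times a side length is a nonnegative martingale under $\mu$. (The same averaging is used for median trees in [5].) It is almost surely bounded, so the sides are $O(Q^{-r})$.

Since an event has at most $Q^d$ children, $1/(Q^{dr}\mu(A_r))$ is a nonnegative supermartingale. Thus, $\mu(A_r(x))\ge c(x)Q^{-dr}$. At a Lebesgue point with $f(x)>0$,

$$\mu(A_r(x))=f(x)\operatorname{vol}A_r(x)+o(Q^{-dr}).$$

The volume is therefore of order $Q^{-dr}$, which also bounds each side from below. □

Consider finitely many trees, one of them the population tree. At an address $v$, let $A_v$ be the population event and let the *core* $K_v$ be the intersection of all the corresponding events. The *fringe* $F_v$ is their union minus $K_v$. Put $e_v=\mu(F_v)$.

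**Proposition 2 (Propagation of Errors).** *Let $d\ge2$. Suppose that, in each tree, the event $B$ at address $v$ and its cuts $t_{ij}$ satisfy*

$$\big|\mu(B\cap\{x_i\le t_{ij}\})-(j/Q)\mu(B)\big|\le\delta.$$

*If $e_v$ and $\delta$ are at most $\mu(A_v)/(10Q)$, then*

$$\sum_{u\text{ child of }v}e_u\le2^{d-1}Q\,e_v+2^{d+1}Q\,\delta.\tag{2}$$

**Proof.** Let the *tube* $T_{ij}$ consist of the points with $t<x_i\le t'$, where $t$ and $t'$ are the smallest and largest values of $t_{ij}$ among the trees. In every tree, the mass of the core below $t_{ij}$ is within $2e_v+\delta$ of $j\mu(A_v)/Q$. Hence, the tubes in direction $i$ are disjoint and ordered, and their $i$th coordinates lie in the $i$th side of $K_v$.

Take the trees attaining $t$ and $t'$, with events $B$ and $B'$, and put

$$H=1_{B'}\big(1_{\{x_i\le t'\}}-j/Q\big)-1_B\big(1_{\{x_i\le t\}}-j/Q\big).$$

Then $\int H\,d\mu\le2\delta$. On the core, $H$ is the indicator of the tube. On the fringe, $H\ge-(1-j/Q)$ below the tube, $H\ge0$ in it, and $H\ge-j/Q$ above it. For any one point, these losses sum over $j$ to at most

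$$\max_{0\le k<Q}\Big[\sum_{j\le k}\frac jQ+\sum_{j>k}\Big(1-\frac jQ\Big)\Big]=\frac{Q-1}2.$$

Therefore,

$$\sum_{i,j}\mu(K_v\cap T_{ij})\le d(Q-1)(e_v/2+2\delta).$$

A point lying in $k$ tubes can be sent to at most $2^k$ children. A fringe point has $k\le d-1$, since otherwise it would be in the core. A core point with $k=0$ is in no child's fringe. For $1\le k\le d$, we have $2^k\le k2^d/d$. The left side of (2) is thus at most $2^{d-1}e_v+2^d(Q-1)(e_v/2+2\delta)$. □

**Proof of Theorem 1.** Almost surely, (1) holds for all large $N$. Fix such a sample sequence.

If $d=1$, each leaf holds between $\xi_N/Q-1$ and $\xi_N$ observations. By (1), its empirical and true masses are asymptotically equal, and they tend to zero. At a Lebesgue point with $f(x)>0$, the leaf therefore shrinks, and both claims follow.

Let $d\ge2$, and fix an integer $H$. Call an address $v$ of depth $r$ *regular* if $H^{-1}\le Q^{dr}\mu(A_v)\le H$. By Proposition 1, for almost every $x$ there is an $H$ that makes all its population addresses regular.

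Apply Proposition 2 to the population tree and the sample trees for $2^n\le N<2^{n+1}$. Let $\tau_n$ be the minimum of $\xi_N/N$ over this block. Let $r_n=O(n)$ be the least depth with $HQ^{-dr_n}\le\tau_n/4$. Call $v$ *stable* if $e_v\le\mu(A_v)/(10Q)$, and *admissible* if all its proper ancestors are regular and stable.

At a regular stable address of depth $r\le r_n$, inequality (1) allows

$$\delta=C\sqrt{n2^{-n}Q^{-dr}}.$$

This is $o(\mu(A_v))$ uniformly, because $2^n\tau_n/n\to\infty$. Let $S_r$ be the sum of $e_v$ over admissible addresses of depth $r$. Then $S_0=0$, and (2) gives

$$S_{r+1}\le2^{d-1}Q\,S_r+C\sqrt{n2^{-n}Q^{dr}}.$$

Define $\beta\ge1/2$ by $Q^{d\beta}=\max(2^{d-1}Q,Q^{d/2})$, so that $\gamma(d,Q)=1-1/(2\beta)$. The assumption on $\xi_N$ yields

$$\sum_{r\le r_n}S_r\le Cn^{3/2}2^{-n/2}\tau_n^{-\beta}\le Cn^{-3/2}.\tag{3}$$

Summing over admissible addresses of depth at most $r_n$, with $0/0=0$ and omitting the second term when $\mu(A_v)=0$, put

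$$\Phi_n(x)=\sum_v\Big(1_{F_v}(x)+1_{A_v}(x)\frac{e_v}{\mu(A_v)}\Big).$$

By (3), $\sum_n\int\Phi_n\,d\mu<\infty$. Hence, $\Phi_n(x)\to0$ for almost every $x$.

Take such an $x$ with regular addresses, and assume that it is a Lebesgue point satisfying Proposition 1. Once $\Phi_n(x)<1/(10Q)$, induction shows that its addresses down to depth $r_n$ are admissible and stable, and that $x$ is in their cores. The sample event $B_r$ containing $x$ therefore satisfies

$$\mu(B_r\triangle A_r(x))=o(Q^{-dr}),\qquad\mu_N(B_r)=(1+o(1))\mu(A_r(x)),$$

uniformly for $r\le r_n$. The leaf occurs at a depth $r\le r_n$ for which $Q^{-dr}$ is of order $\xi_N/N$. In particular, $r\to\infty$.

Let $I$ be the cube centered at $x$ whose half-side is twice the longest side of $A_r(x)$. The Lebesgue point property gives $\operatorname{vol}((B_r\cap I)\triangle A_r(x))=o(Q^{-dr})$. Both sets are rectangles, so their faces differ by $o(Q^{-r})$. It follows that $B_r\subset I$ and that the sides of $B_r$ and $A_r(x)$ are asymptotically equal. Thus, $\hat f_N(x)\to f(x)$. □

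## 4 INCONSISTENCY IN THE PLANE

Three perturbations, each small in $L^1$, are combined. The first amplifies sampling error until whole families of events slide as $N$ varies (Proposition 3). The second converts sliding into changes of shape (Proposition 4). The third places spikes that are caught by leaves of many shapes (Proposition 5). This last step adapts the classical construction in [6].

Throughout this section, $M\le N\le2M$. Children are labeled $(p,q)$ by column and row, with $0\le p,q<Q$.

**Proposition 3 (Amplification).** *Let $0<\gamma'<1/(Q^2+1)$. There are constants $L,c,C>0$, depending only on $Q$, for which the following holds when $\eta$ is small. Let $f_0$ be a pdf on the unit square that is positive and constant on each of its population events of some fixed depth, intersected with that square.*

*For large $M$, one can change $f_0$ by at most $C\eta$ in $L^1$, preserving the masses of these events, and select disjoint rectangles called windows. The windows carry at least a fraction $c$ of each event's mass, and each has mass at least $c'(f_0)M^{\gamma'-1}$. Each window $W$ has a number $\rho\in[Q^2\eta,2Q^4\eta]$ and rescaled, possibly reflected, coordinates in which $W=[0,1]^2$, such that:*

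1. *The pdf equals $f_0$, a constant, on $W(z)=[0,1-(Q-1)\rho z]\times[0,1+\rho z]$ for $|z|\le L$.*
2. *With probability at least $1/20$, there are numbers $z(N)\in[-L,L]$, $o(1)$-dense in an interval of length one, such that each sample tree has an event that agrees with $W(z(N))$ up to $o(1)$ in its faces and $o(\mu(W))$ in mass.*

*Item 2 persists under any mass-preserving changes inside the squares $[1/5,4/5]^2$ of the windows. The $o(1)$ terms are uniform as $M\to\infty$.*

**Proof.** Work in one of the given events, rescaled to a square. Its nominal descendants are the squares of the $Q$-adic grid.

A *wall* on a line is made by taking a small square centered on the line and compressing its mass linearly into the strip of half-width $M^{-10}$ about the line. This preserves the mass on each side. Suppose that balancing a cut requires passing less than half of the total wall mass across it. The cut then stays in the strip, and we call it *pinned*. Up to $O(M^{-10})$, the passed mass is shared among the walls in proportion to their masses.

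A wall *at a vertex* uses a square of side $h$ that extends from distance $h$ to distance $2h$ along an edge. Walls on different edges at one vertex are then disjoint.

*Step 1: A single source of error.* By (1) and Proposition 2, with probability tending to one, the given event and all its sample versions differ in mass by $O(\sqrt{\ln M/M})$. Let $A'$ be child $(Q-1,Q-1)$ of child $(0,0)$, and let $A_0$ be child $(0,0)$ of $A'$.

Four cuts bound $A'$, and one more forms the top of $A_0$. On each of these five cuts, put a wall of mass $M^{-1/4}$ in the middle of an edge between two children that are disjoint from $A_0$. These cuts are pinned, and the sample versions of $A'$ differ from $A'$ in mass by $O(M^{-10})$.

Set $m_0=\mu(A_0)$ and $a_0=\sqrt{m_0/M}$. On the right face of $A_0$, put a wall of mass $2La_0$ at the lower vertex. We call this cut the *seed*.

*Step 2: Routing the error.* Each square in the construction carries two numbers $a\ge b\ge0$, attached to opposite corners. The walls on its boundary lie at these corners and have total masses $2La$ and $2Lb$. When earlier cuts are pinned, its sample version has excess masses $\sigma az_a$ and $-\sigma bz_b$ at the two corners. Here, $\sigma$ is a fixed sign and $z_a,z_b$ are random. The square $A_0$ carries $(a_0,0)$.

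Reflect the square so that the corner carrying $a$ is at the lower left. Apart from new sampling error, the $j$th cut in either direction must pass the mass

$$\sigma\big[(1-j/Q)az_a+(j/Q)bz_b\big]\tag{4}$$

from its lower side to its upper side. Put

$$s_j=(1-j/Q)a+(j/Q)b,\qquad w_j=\frac{s_j}{Q-j}\ge\frac aQ.$$

On the $j$th vertical cut, place one wall of mass $2Lw_j$ in each row $q\ge j$. Place it at the bottom vertex of the row if $q-j$ is even, and at the top vertex otherwise. Treat horizontal cuts symmetrically. The children then carry the following numbers.

- Child $(0,0)$ inherits $a$ and nothing else.
- Child $(p,q)$ with $p<q$ has $w_p$ and $w_{p+1}$ at opposite corners and with opposite signs, where $w_0=0$. The case $p>q$ is symmetric.
- Child $(q,q)$ with $q\ge1$ has $2w_q$ at its lower left corner. If $q=Q-1$, it also inherits $b$ at the opposite corner, with the opposite sign.

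The description thus reproduces itself. The larger number of each child lies in $[a/Q,2a]$, and it equals $a$ for child $(0,0)$.

Let $\rho$ be $a$ divided by the mass of the square. It grows by a factor between $Q$ and $2Q^2$ at each level. Build walls along every branch up to and including the first square with $\rho\ge\eta$, but not beyond depth $R=\lfloor\frac12(1-\gamma')\log_QM\rfloor$ below $A_0$.

The walls in a square use at most a fraction $4LQ\rho$ of its mass. Since $\rho$ grows geometrically, the total change in $L^1$ is $O(L\eta)$. For small $\eta$, the squares used for walls are so small that inherited walls stay inside corner children.

*Step 3: Typical branches.* On a uniformly random branch, let $c_r$ count the choices of child $(0,0)$ in the first $r$ steps. It is binomial with parameters $r$ and $Q^{-2}$, and

$$a_r\ge a_0Q^{c_r-r},\qquad\rho_r\ge(Mm_0)^{-1/2}Q^{r+c_r}.\tag{5}$$

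Since $(1-\gamma')(1+Q^{-2})>1$, the branch reaches $\rho\ge\eta$ by depth $R$ with probability tending to one. Also, $E\sum_rQ^{-c_r}\le2Q^2$.

Call the first square with $\rho\ge\eta$ *good* if the sum of $Q^{-c_r}$ up to it is at most $8Q^2$. For large $M$, good squares carry at least half the mass of $A_0$.

*Step 4: Sampling error on a good branch.* For the $j$th cut of a nominal square $A$, at nominal position $t$, put $h=1_A(1_{\{x_i\le t\}}-j/Q)$. Then $\mu(h)=0$. The mass that the sample cut must pass equals (4), plus $\mu_N(h)$, plus a remainder.

The remainder comes from rounding and from boundedly many strips of mass $O(La_r)$. By (5), $a_r$ is at least a constant times $M^{\gamma'/2-1}$. Hence, (1) bounds the remainder by $O(M^{-\gamma'/5})s_j$. After division by $\sigma s_j$, the passed mass is therefore

$$\text{a convex combination of }z_a\text{ and }z_b\ +\ \sigma\mu_N(h)/s_j\ +\ O(M^{-\gamma'/5}).\tag{6}$$

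The values $z_a,z_b$ of a child are inherited, are of the form (6), or are averages of two such values. The seed obeys the same formula with no first term and with $a_0$ in place of $s_j$.

At depth $r$, $\operatorname{Var}h\le m_0Q^{-2r}$ and $s_j\ge a_r/Q$. Doob's inequality and (5) give

$$E\max_N|\mu_N(h)|/s_j\le3Q^{1-c_r}.$$

The sum of these maxima over all cuts on a good branch, including the seed, has expectation bounded in terms of $Q$. Choose $L$ so that this sum is at most $L-1$ with probability $0.99$. The remainders sum to $o(1)$. By induction, every cut on the branch is then pinned, since its empirical imbalance has opposite signs at the two edges of its strip.

Let $z(N)$ be the value $z_a$ of the good square. Unwinding (6) gives

$$z(N)=\mu_N(h^*)+o(1).$$

Here, $h^*$ is a deterministic combination of the functions $\pm h/s_j$, with coefficients in $[0,1]$ and coefficient one for the seed. All the other functions have mean zero on $A_0$ and vanish outside it, while the seed function is constant on $A_0$. Consequently,

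$$\operatorname{Var}h^*\ge(Q-1)M,\qquad\sup|h^*|=O(M^{1-\gamma'/2}\ln M).$$

The second bound shows that consecutive values of $z(N)$ differ by $o(1)$. By the Berry–Esseen theorem, $\mu_M(h^*)-\mu_{2M}(h^*)$ is asymptotically normal, with variance at least $1/2$. It exceeds $1.1$ in absolute value with probability at least $0.1$. The required density of the $z(N)$ thus holds with probability at least $1/20$.

*Step 5: The window.* Take child $(0,0)$ of a good square and rescale it to have unit side and unit mass. It has $\rho\in[Q^2\eta,2Q^4\eta]$. Absorbing the sign into $z$, its only excess is $\rho z(N)$, at the lower left corner.

Put no further walls in it. By (1), its first vertical and last horizontal sample cuts lie within $o(1)$ of

$$\frac{1-(Q-1)\rho z(N)}Q\qquad\text{and}\qquad\frac{Q-1-\rho z(N)}Q.$$

Its child $(0,Q-1)$, reflected vertically, is the window. No cut used in this proof meets the central square of a window, which proves the last assertion. □

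The next proposition concerns population trees only.

**Proposition 4 (Steering of Shapes).** *For every integer $J\ge1$ and $\varepsilon>0$, there are a positive trigonometric polynomial $g$ of period one in each variable, an open periodic set $\Gamma$, an integer $r_1$, and $\delta_0>0$, such that:*

1. *The mean of $g$ is one, every other frequency has two nonzero coordinates, and $\int_{[0,1]^2}|g-1|\le\varepsilon$.*
2. *The set $\Gamma$ fills at least half of a period, and $1/2<g<2$ on it.*
3. *For every $x\in\Gamma$, $j\in\{1,\ldots,J\}$, and integer $G\ge0$, there is a square of side $Q^G$ containing $x$ with the following property. Every rectangle whose faces are within $\delta_0$ of those of the square has, under the density $g$, a descendant at depth $G+r_1$ that contains $x$ in its central half, has shape within $1$ of $j$, and has diameter at most $\varepsilon/\|\nabla\ln g\|_\infty$.*

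**Proof.** *Step 1: The effect of one wave.* Let $\chi(u)=\int_0^1e^{2\pi iuw}dw$. For $s,t\ne0$, define

$$m_1(s,t)=\sum_{r\in\mathbb Z}\big[\chi(Q^rs)-\chi(Q^{r-1}s)\big]\chi(Q^rt),\qquad m_2(s,t)=m_1(t,s).$$

Locally uniformly, the $r$th term and its derivatives in $\ln|s|$ and $\ln|t|$ are $O(Q^{-|r|})$. The partial sums are uniformly bounded. Thus, $m_1$ and $m_2$ are bounded, continuously differentiable, and invariant under $(s,t)\mapsto(Qs,Qt)$.

Let $U_{r,r'}$ be the uniform pdf on $[0,Q^r]\times[0,Q^{r'}]$. Then $m=m_1-m_2$ is the Fourier transform of the distribution $\sum_r(U_{r,r-1}-U_{r-1,r})$. This distribution is supported in the positive quadrant and is a nonzero function in its interior. It is therefore not symmetric about the origin, and $\operatorname{Im}m$ is not identically zero.

Write $\zeta e^y=(\zeta_1e^{y_1},\zeta_2e^{y_2})$. By scale invariance and compactness, there is a finite list of integer vectors $\zeta$, with nonzero coordinates, such that

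$$\sum_\zeta|\operatorname{Im}m(\zeta e^y)|\ge c_J>0\quad\text{whenever }-1\le y_1-y_2\le J+1.\tag{7}$$

Let the sequence $\zeta^1,\zeta^2,\ldots$ cycle through this list.

*Step 2: A model recursion.* Given angles $\varphi_\ell$, signs $\sigma_\ell$, and a small $\kappa>0$, put $y^0=0$ and

$$y_i^\ell=y_i^{\ell-1}+\kappa\operatorname{Re}\big[e^{\mathrm i\sigma_\ell\varphi_\ell}m_i(\zeta^\ell e^{y^{\ell-1}})\big],\qquad\ell=1,\ldots,P=\lceil\Lambda/\kappa\rceil.\tag{8}$$

The model shape $y_1-y_2$ changes at each step by $\kappa(\cos\varphi_\ell\operatorname{Re}m-\sigma_\ell\sin\varphi_\ell\operatorname{Im}m)$.

Let the angles be independent and uniform. Choose $\sigma_\ell$ to maximize the increment until the shape first reaches $j$, and take $\sigma_\ell=1$ afterward. Before that time, the drift is nonnegative. By (7), for small $\kappa$, it is at least a positive constant times $\kappa$ per cycle while the shape is in $[-1,J+1]$. After that time, the drift is zero. The martingale part has variance $O(\kappa^2P)=O(\kappa\Lambda)$.

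Fix $\Lambda$ large in terms of $J$, and let $\kappa\to0$. With probability tending to one, every $j\le J$ admits signs for which the final shape is at distance less than $1/2$ from $j$. The set $\mathcal O$ of angle sequences with this property is open. In all cases, $|y^\ell|=O(\Lambda)$.

*Step 3: The density.* For a large even integer $k$, take the Riesz product

$$g(x)=\prod_{\ell=1}^P\big(1+\kappa\cos\varphi_\ell(x)\big),\qquad\varphi_\ell(x)=2\pi Q^{k\ell}\zeta^\ell\cdot x.$$

For large $k$, its frequencies are as required, and $\int(g-1)^2=(1+\kappa^2/2)^P-1=O(\kappa\Lambda)$. As $k\to\infty$, the angles $\varphi_\ell(x)$ of a uniform point converge in law to independent uniform angles. Let $\Gamma$ consist of the points whose angles lie in $\mathcal O$ and at which $1/2<g<2$. Items 1 and 2 hold for small $\kappa$ and then large $k$.

*Step 4: The tree follows the model.* Fix $x\in\Gamma$ and $j$, with their signs. Number the levels so that a root of side $Q^G$ is at level $-G$, and put $r_1=kP+k/2$.

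Define an address as follows. In the $\ell$th *block*, $k\ell-k/2\le r<k\ell+k/2$, choose the lower left child if $\sigma_\ell=1$ and the upper right child if $\sigma_\ell=-1$. Before the first block, choose the lower left child.

The center of the final event is a continuous function of the position of the root, at bounded distance from that position. By Brouwer's theorem, this map is onto. Place the root so that the center is $x$.

Write the sides at level $r$ as $Q^{-r}e^{y_1}$ and $Q^{-r}e^{y_2}$. We estimate their evolution while $y$ stays within distance one of the model. Terms $o(1)$ refer to $k\to\infty$ with $\kappa$ fixed, and are uniform in $x$ and $G$. Before the first block, $\int_B(g-1)=O(Q^{-2k})$ for all rectangles $B$, so the total change in $y$ is $o(1)$.

At level $r$ of block $\ell$, the earlier factors of $g$ are constant up to a relative error $O(Q^{k(\ell-1)-r})$. Integration shows that replacing the later factors by one changes relative masses by $O(Q^{r-k(\ell+1)})$. These errors sum to $o(1)$ over the block, so only the $\ell$th factor matters.

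All events in the block share a corner, at which $\varphi_\ell$ equals $\varphi_\ell(x)+o(1)$. Let $\varphi$ be $\sigma_\ell$ times that value, and let $(s,t)=Q^{k\ell-r}\zeta^\ell e^y$. Under the $\ell$th factor, the fraction $u$ of the width nearest that corner has relative mass

$$u\,\frac{1+\kappa\operatorname{Re}[e^{\mathrm i\varphi}\chi(us)\chi(t)]}{1+\kappa\operatorname{Re}[e^{\mathrm i\varphi}\chi(s)\chi(t)]}.$$

Equating this to $1/Q$ gives the increment of $y_1$:

$$\ln(Qu)=\kappa\operatorname{Re}\big[e^{\mathrm i\varphi}(\chi(s)-\chi(s/Q))\chi(t)\big]+O(\kappa^2Q^{-|r-k\ell|}).$$

The increment of $y_2$ is symmetric. Within the block, $y$ moves by $O(\kappa)+o(1)$. By the derivative bounds of Step 1, the total increment is that of (8), up to $O(\kappa^2)+o(1)$. The constants in $O(\kappa)$ and $O(\kappa^2)$ depend only on $Q$, $J$, and $\Lambda$.

The discrete Gronwall inequality now bounds the distance from the model by

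$$e^{C\kappa P}\big(C\kappa^2P+o(1)\big)=O(\kappa)+o(1).$$

This closes the induction. For small $\kappa$ and large $k$, the final shape is within $3/4$ of $j$. The final diameter is $O(Q^{-kP-k/2})$, whereas $\|\nabla\ln g\|_\infty=O(Q^{kP})$.

*Step 5: Perturbing the root.* By item 1, $g-1$ is the mixed derivative of a trigonometric polynomial. Thus, $\int_B(g-1)$ is a bounded Lipschitz function of the faces of $B$. In a rectangle with sides of order $S\ge S_0(g)$, solving for a cut shows that

$$\text{cut}=\text{cut for the uniform density}+\text{a correction},\tag{9}$$

where both the size and the Lipschitz constant of the correction are $O(1/S)$.

Uniform cuts are convex combinations of faces. The levels with $S\ge S_0$ therefore have a combined Lipschitz constant bounded independently of $G$. The remaining levels are bounded in number, and uniform continuity applies to them. This gives a $\delta_0$ independent of $x$ and $G$. □

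Call $x$ *overestimated after $n$* if $\hat f_N(x)>(1+\theta)f(x)$ for some $N\ge n$.

**Proposition 5 (Overestimation).** *Under the assumptions of Theorem 2, there are $\theta,c>0$, depending only on $Q$, with the following property. For every $f_0$ as in Proposition 3 and every $n$, there are pdfs $f$ arbitrarily close to $f_0$ in $L^1$ for which the points overestimated after $n$ carry, in expectation, at least a fraction $c$ of the mass of each given event.*

**Proof.** Fix $\gamma'\in(\gamma,1/(Q^2+1))$ and a small $\tau=\tau(Q)$. Take $\varepsilon\le\tau$ small and $J$ large, and apply Proposition 4. We then choose, in order, $G$ and $T_0$ large, $\eta$ small, and $M\ge n$ large, and apply Proposition 3.

In each window, choose $K$ with $T=Q^K\rho\in[T_0,QT_0)$. Rescale lengths and masses so that $W=[0,Q^K]^2$ has density one. Let $D$ be the largest union of integer unit squares in $[Q^K/4,3Q^K/4]^2$. Let $V_0$ be the mass $\xi_M/M$ in these units. Then $V_0\to0$ as $M\to\infty$, and all stopping thresholds lie in $[V_0/2,V_0]$.

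Consider the lattice

$$\mathcal L=\sqrt{JV_0}\,\{(p+q\sqrt2,\ p-q\sqrt2):p,q\in\mathbb Z\}.$$

Its covolume is $2\sqrt2JV_0$. Since $|p^2-2q^2|\ge1$ for $(p,q)\ne(0,0)$, an event of area $V$ contains $O(1+V/(JV_0))$ lattice points.

Let $\psi$ be the constant $1-\tau/(2\sqrt2J)$ plus a *spike* of mass $\tau V_0$ on a square of side $M^{-10}$ around each lattice point. Replace the density on $D$ by $g\psi$, multiplied by the constant $1+o(1)$ that preserves its mass. This defines $f$, and $\|f-f_0\|_1=O(\eta+\varepsilon+1/J)+o(1)$.

Fix a window for which item 2 of Proposition 3 holds, and assume (1) for all $N\in[M,2M]$.

*Step 1: Many spikes meet every shape.* For $x\in Q^K[0.3,0.7]^2$, put $u(x)=Q^{-K}(-(Q-1)x_1,x_2)$. For almost every $x$, the line in this direction is dense in the torus $\mathbb R^2/Q^G\mathbb Z^2$. Choose $T_0$ so that, for an open set filling nine tenths of this square, the segment $\{zT_0u(x):0\le z\le1\}$ is $\delta_0/4$-dense in the torus. Translates and extensions of the segment have the same property.

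Call a lattice point *useful* if it lies in this open set and in $\Gamma$. For large $M$, a fixed positive fraction of the lattice points in $D$ are useful.

Take a useful $x$ and an index $j$. Let $t$ be the lower left corner of the square supplied by Proposition 4. There are $z$, in the interval swept by the $z(N)$, and $\mathbf i\in\mathbb Z^2$ such that $Q^G\mathbf i+zTu(x)$ is within $\delta_0/4$ of $t$.

Subdivide $W(z)$ uniformly for $K-G$ levels. The event with index $\mathbf i$ differs from $Q^G\mathbf i+zTu(x)+[0,Q^G]^2$ by $O(\rho(Q^G+T_0))$. This is less than $\delta_0/4$ for small $\eta$.

Now give $D$ the density $g$. Formula (9) still applies, because $\int_{B\cap D}(g-1)$ is also bounded and Lipschitz. The faces move by a total of $O(Q^{-G})$, which is less than $\delta_0/4$ for large $G$. Proposition 4 therefore applies to this event.

As $M\to\infty$, the lattice equidistributes and the relative errors in (1) vanish on the scale of the window. The first $K+r_1$ sample levels thus converge uniformly to the population levels just considered. None of these events is stopped, because $V_0\to0$. Choosing $z(N)$ close to $z$, we obtain a sample event that contains the spike at $x$ and has shape within $1+o(1)$ of $j$.

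*Step 2: The shape persists to the leaf.* From this event, always follow a child holding the largest part of the spike. Let $B$ be a split event on this path, with area $V$. By (1) and the lattice bound, $V\ge c_1V_0$ for small $\tau$. The fraction of its observations in any subrectangle differs from the corresponding fraction of its area by at most a constant times

$$\operatorname{diam}(B)\|\nabla\ln g\|_\infty+\sqrt{\frac{V_0\ln M}{V\xi_M}}+\tau\Big(\frac{V_0}V+\frac1J\Big).\tag{10}$$

If the shorter side $S$ exceeds $\sqrt{JV_0}$, counting fundamental cells of the lattice along the boundary improves the last term to $(\tau/J)\sqrt{JV_0}/S$.

While the shape is within $2$ of $j$, only $O(J)$ levels lack this improvement. All the other contributions are geometric series. The sum of (10) is thus $O(\tau)+o(1)$, with a constant depending only on $Q$. For small $\tau$, induction shows that each split is nearly uniform and that the shape remains within $2$ of $j$.

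The leaf $B(x,j)$ consequently has area between $c_2V_0$ and $C_2V_0$. Once a cut passes through the spike, the spike lies next to a face, and no later cut in that direction meets it. The leaf therefore retains at least a quarter of the spike. On this leaf,

$$\hat f_N\ge(1-o(1))\,g(x)\Big(1-\frac\tau{2\sqrt2J}+\frac\tau{4C_2}\Big).$$

Off the spikes, $f\le(1+o(1))g(x)$ there. For large $J$ and $M$, these points are overestimated with $\theta=\tau/(10C_2)$.

*Step 3: The leaves cover a fixed fraction.* Let $n_0$ be the number of useful points, and put $\Psi=\sum_{x,j}1_{B(x,j)}$. Then $\int\Psi\ge c_2n_0JV_0$.

Two leaves with indices $j$ and $j'$ intersect in area $O(V_0e^{-|j-j'|/2})$. If they meet, the second lattice point lies in an event of area $O(V_0e^{|j-j'|/2})$ about the first. Hence,

$$\int\Psi^2\le Cn_0V_0\sum_{j,j'\le J}\Big(e^{-|j-j'|/2}+\frac1J\Big)\le C'n_0JV_0.$$

By the Cauchy–Schwarz inequality, the union of the leaves has area at least a constant times $n_0JV_0$. This is a fixed fraction of the window. The spikes have negligible area, and $f\ge1/4$ on these leaves. Taking expectations and summing over windows proves the proposition. □

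**Proof of Theorem 2.** We use a category argument, as in [6], [9]. Let $X$ have pdf $f$ and be independent of the sample. For a dyadic square $I$ and an integer $n$, let $\mathcal U(I,n)$ consist of the pdfs on the unit square for which

$$P(X\in I\text{ and }X\text{ is overestimated after }n)>c\,\mu(I)-1/n.$$

This set is open in $L^1$. Indeed, the strict inequality is witnessed by finitely many sample sizes, the law of a finite sample is continuous in total variation, and $L^1$ convergence implies convergence of $f(X)$ in probability.

It is also dense. Approximate a given pdf by a positive continuous one. The diameters of its population events, intersected with the unit square, tend to zero. Averaging over the events of a large depth changes the pdf little and preserves its tree down to that depth. The events contained in $I$ carry almost all of $\mu(I)$, so Proposition 5 applies.

By Baire's theorem, all pdfs outside a set of first category belong to every $\mathcal U(I,n)$. For such a pdf, let $p(x)$ be the probability that $\hat f_N(x)>(1+\theta)f(x)$ infinitely often. Then $\int_Ip\,d\mu\ge c\,\mu(I)$ for all dyadic $I$, so $p\ge c$ almost everywhere. The occurrence in question is unaffected by finite permutations of the sample. The Hewitt–Savage law gives $p=1$ almost everywhere, and Fubini's theorem completes the proof. □

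## 5 IMPLICATIONS AND CONCLUSION

For $d\ge3$, fixed $Q\ge16$, and $\ln^6N\le\xi_N=o(N)$, the pointwise convergence sought in [1] holds almost surely and $\mu$-almost everywhere. No continuity, boundedness, or tail condition is needed. If each class is partitioned separately, the plug-in classifier eventually makes the Bayes decision at almost every point where that decision is unique and all class densities are positive.

Because the leaves in Theorem 1 have bounded eccentricity, their averages also recover every locally integrable function $\mu$-almost everywhere. Under the conditions of that theorem, the obstruction found in [9] does not arise for the MME rule. Theorem 2 shows that, in the plane with small thresholds, the unmodified rule does encounter it.

In the plane, a polynomial threshold is both necessary and sufficient among the sequences considered here. The choice $\xi_N=N^\gamma$ fails for $0<\gamma<1/(Q^2+1)$ and succeeds for $1/\log_2(2Q)<\gamma<1$. The critical exponent has not been determined.

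For $d\ge3$ and $Q<4^{(d-1)/(d-2)}$, only the sufficient condition of Theorem 1 has been proved. For $Q=2$, it reads $\xi_N\ge\sqrt N\ln^6N$. Theorem 2 concerns almost sure convergence for rough pdfs, and it does not settle convergence in probability at a fixed point. Partition sizes that vary with the data are also not covered.
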